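# Lines, Trees and the Limits of Fast Anchor Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy distance built on optimal transport adds up the transport costs between all pairs of measures from two families. Sato et al. (2020) observed that on the real line this whole sum costs little more than reading the input, and based their Anchor Energy (AE) distance on this fact. We ask which other ground costs allow such a saving, and answer the question for every geodesic space and every power $d^p$ of its metric. The sum can be computed in quasi-linear time on intervals when $p\ge1$ and on trees when $p=1$. In *every* other case it is as hard as the Orthogonal Vectors problem and as negative triangle detection. The hard cases include the circle and three segments glued at a point with $p=2$. Hardness also holds for the usual non-convex robust losses on the line. For $p=1,2$, the fast cases are exactly those in which the energy is always nonnegative.

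## 1 Introduction

The anchor feature of a weighted cost matrix is the distribution of its rows, each viewed as a probability measure (Mémoli, 2011). The AE distance of Sato et al. (2020) compares two such features through the Wasserstein distances between all pairs of rows. For $n\times n$ matrices this is a sum of $\Theta(n^2)$ transport problems of size $n$. Their sweep line algorithm evaluates it in $O(n^2\log n)$ time without solving any of these problems separately. It also compares two families of $s$ measures in time quasi-linear in $s$, which they use to test graph generative models.

**Other ground costs.** The sweep is designed for real entries and the cost $|x-y|^p$. Relations between points may also be angles, vectors or labels in a hierarchy (Bauer et al., 2025). Even for real entries, a bounded loss may be preferred for robustness. In several such cases a *single* transport problem is about as easy as on the line, notably on the circle (Delon et al., 2010) and on trees (Evans and Matsen, 2012; Le et al., 2019). It is natural to ask whether the sum over all pairs is easy as well.

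**Sums of distances.** The closest results concern other metrics. Indyk and Silwal (2022) sum $\ell_1$ distances in quasi-linear time and show that summing $\ell_\infty$ distances is as hard as Orthogonal Vectors. Alman et al. (2020) study which kernels of the Euclidean distance can be summed quickly, and Abboud et al. (2021) prove lower bounds for sums of edit distances. Rohatgi (2019) proves hardness of a single transport problem in growing dimension. Here the ground space is fixed and each summand may be easy. We know of no earlier lower bound for this setting.

**Contributions.** Our main result is the following classification of the costs $d^p$ on geodesic spaces.

| Ground space | $0<p<1$ | $p=1$ | $p>1$ |
|---|---|---|---|
| Interval | hard | quasi-linear | quasi-linear |
| Tree with a branch point | hard | quasi-linear | hard |
| Any other geodesic space | hard | hard | hard |

Sato et al. (2020) cover the first row for integer $p$. All hard entries come from one finite configuration, which we call a ring. We also give an $O(N\log N)$ algorithm for trees, where $N$ is the input size, and treat non-convex losses on the line. For $p=1$, a weaker form of hardness extends to all connected metric spaces that do not embed in a tree.

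## 2 Transport Energies and Anchors

Let $c$ be a cost on a set $M$, and let $\mathrm{OT}_c(\mu,\nu)$ be the optimal transport cost between finitely supported probability measures.

**Energy.** An *ensemble* $\Lambda=\sum_i a_i\delta_{\mu_i}$ is a probability distribution on finitely many such measures. Given a second ensemble $\Lambda'=\sum_j a'_j\delta_{\nu_j}$, put
$$B(\Lambda,\Lambda')=\sum_{ij}a_ia'_j\,\mathrm{OT}_c(\mu_i,\nu_j),$$
$$E(\Lambda,\Lambda')=2B(\Lambda,\Lambda')-B(\Lambda,\Lambda)-B(\Lambda',\Lambda').$$
The input size $N$ is the total number of atoms of all the measures. Running times count arithmetic operations and comparisons.

**Anchors.** An $M$-valued measured metric set (MMSet) $S=(\mathbf a,\mathbf C)$ consists of a probability vector and a matrix $\mathbf C\in M^{n\times n}$. Its anchor feature is $\mathcal A(S)=\sum_i\mathbf a_i\delta_{\rho_i}$, where $\rho_i=\sum_j\mathbf a_j\delta_{\mathbf C_{ij}}$. We set $\mathrm{AE}(S,S')=E(\mathcal A(S),\mathcal A(S'))$. The original distance is the case $M=\mathbb R$, $c=|x-y|^p$.

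**Trees.** A metric space is *geodesic* if any two points are joined by an isometric copy of a segment. It is a *tree* if geodesics are unique and any two geodesics that meet only at a common endpoint form a geodesic. Input on a tree is given as a rooted weighted tree with $O(N)$ vertices, which include all atoms.

**Hard problems.** Orthogonal Vectors (OV) asks whether two lists of $s$ vectors in $\{0,1\}^D$ contain an orthogonal pair. The OV hypothesis says that for every $\varepsilon>0$ there is a $C$ such that time $O(s^{2-\varepsilon})$ does not suffice when $D=C\log s$. It follows from the Strong Exponential Time Hypothesis (Williams, 2005). Negative triangle detection asks for a triangle of negative weight in a graph with polynomially bounded integer weights. Both reduce to computing
$$\mathrm{MS}(U,V)=\sum_{i,j\le s}\min_{k\le D}(U_{ik}+V_{jk}),\qquad U,V\in\{0,\dots,W\}^{s\times D}.$$

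## 3 Fast and Hard Ground Costs

Constants may depend on $M$ and $c$.

**Theorem 1.** *Let $(M,d)$ be a geodesic space with at least two points, let $p>0$, and let $c=d^p$.*

*(a) If $M$ is a tree and $p=1$, then $E$ can be computed exactly in $O(N\log N)$ time.*

*(b) If $M$ is an interval and $p\ge1$, then $E$ can be computed in $O(N\log^3(N/\varepsilon))$ time with error $\varepsilon\Delta^p$, where $\Delta$ is the diameter of the input. For integer $p$, exact computation takes $O(N\log N)$ time.*

*(c) In every other case, four evaluations with inverse-polynomial additive error and quasi-linear further work suffice to*

- *count the orthogonal pairs of an OV instance, by evaluating $E$ on ensembles of $s$ empirical measures with $O(D)$ sample points each;*
- *detect a negative triangle in an $m$-vertex graph, by evaluating $\mathrm{AE}$ on symmetric MMSets with $O(m\log m)$ points.*

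The reductions in (c) use a configuration of points that depends only on the size of the instance, and we treat it as given. On the circle, spheres, Euclidean spaces and finite metric graphs, the proofs compute it to the required precision. For an arbitrary $M$, which need not be computable, it is advice, and the hypotheses must be read non-uniformly.

**Consequences.** Under the OV hypothesis, no algorithm in case (c) runs in time $s^{2-\varepsilon}\mathrm{poly}(n)$ on $s$ measures with $n$ atoms. Solving all pairs separately is thus essentially optimal in $s$. For square cost matrices we do not claim a cubic bound, since all-pairs shortest paths, and with it negative triangle detection, is now truly subcubic (Alman and Vassilevska Williams, 2026). However, quasi-linear AE would detect negative triangles in $m^{2+o(1)}$ time, which is not known even for unweighted triangles. Some accuracy requirement is necessary, because sampling pairs gives a coarse estimate of $E$ quickly.

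**Robust losses.** On the line, common robust losses also destroy the saving.

**Theorem 2.** *The conclusions of Theorem 1(c) hold for $M=\mathbb R$ and $c(x,y)=\Phi(x-y)$ in both of the following cases:*

- *$\Phi(t)=\varphi(|t|)$, where $\varphi$ is continuous, nondecreasing, concave and not linear, and $\varphi(0)=0$;*
- *$\Phi$ is $C^2$, attains its minimum at $0$, and is not convex.*

This includes $\min(|t|,\lambda)$ and the Cauchy, Welsch and Tukey losses.

**Connected spaces.** For metric costs we can drop the geodesic assumption, at the price of exact evaluation and only infinitely many $D$.

**Theorem 3.** *Let $(M,d)$ be connected and not isometric to a subset of a tree, and let $c=d$. For infinitely many $D$ and all $s$, four exact evaluations of $E$ on ensembles of $s$ measures with $O(D)$ atoms compute $\mathrm{MS}(U,V)$.*

**Validity.** An energy is useful as a discrepancy when it is nonnegative. For the two standard exponents, this requirement selects the same spaces as speed does.

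**Corollary 4.** *Let $M$ be geodesic and $p\in\{1,2\}$. Then $E\ge0$ for all ensembles if and only if $(M,p)$ falls under Theorem 1(a) or (b).*

## 4 Rings

**Summary of the reduction:** Arrange sources and sinks alternately in a cycle whose two perfect matchings have almost equal cost, and whose shortcuts are no cheaper. An optimal plan shifts mass from the dearer matching to the cheaper one until some link becomes empty. Finding that link means taking a minimum over the whole cycle. We choose the marginals so that this is $\min_k(u_k+v_k)$, with $u$ stored in one measure and $v$ in the other.

Formally, a *ring* of width $D$, length $R>D$ and gap $\gamma>0$ consists of points $x_1,\dots,x_R,y_1,\dots,y_R$, not necessarily distinct, and numbers $f_k,g_l$. The reduced costs $r_{kl}=c(x_k,y_l)-f_k-g_l$ must all be nonnegative and satisfy
$$r_{kk}=0\ \ (k\le R),\qquad r_{k,k+1}=0\ \ (k<R),\qquad r_{R1}=\gamma,$$
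$$r_{kl}\ge\gamma\quad\text{whenever } l<k \text{ and } l\le D.$$
For $u,v\in[0,1]^D$, set $u_k=v_k=1$ for $D<k\le R$ and read indices modulo $R$. Define
$$\mu_u=\frac1{3R}\sum_{k=1}^R(3+u_k-u_{k-1})\delta_{x_k},\qquad \nu_v=\frac1{3R}\sum_{k=1}^R(3-v_k+v_{k-1})\delta_{y_k}.$$

**Proposition 5.** *For every ring there are affine functions $\alpha,\beta$ such that*
$$\mathrm{OT}_c(\mu_u,\nu_v)=\alpha(u)+\beta(v)-\frac{\gamma}{3R}\min_{k\le D}(u_k+v_k).\tag{1}$$

**Proposition 6.** *There are rings of every width $D$, with length $O(D)$ and gap $\Omega(D^{-C})$ for a constant $C$, in each of the following cases:*

1. *$M$ is geodesic and not a tree, and $c=d^p$ with $p>0$;*
2. *$M$ is a tree other than an interval, and $c=d^p$ with $p>1$;*
3. *$M=\mathbb R$ and $c$ is as in Theorem 2.*

Long alternating cycles are a familiar obstruction in optimal transport. They appear in Asplund's (1970) rotations, which are monotone on short cycles only, and in the chains of Delon et al. (2012) for concave costs. Case 2 is less expected, since the space contains no loop. There, one point on a third branch serves as both the first sink and the last source, and this closes the cycle.

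**Proposition 7.** *Given such rings, $\mathrm{MS}(U,V)$ is determined by four inverse-polynomially accurate values of $E$ on ensembles of $s$ measures with $O(D)$ atoms. It is also determined by four such values of $\mathrm{AE}$ on symmetric MMSets with $O(s+D\log(2W))$ points.*

## 5 Sweeping a Tree

Let $\ell_v$ be the length of the edge above a non-root vertex $v$. Let $F_i(v)$ and $G_j(v)$ be the masses that $\mu_i$ and $\nu_j$ give to the subtree of $v$. The formula $\mathrm{OT}_d(\mu_i,\nu_j)=\sum_v\ell_v|F_i(v)-G_j(v)|$ (Evans and Matsen, 2012) gives
$$B(\Lambda,\Lambda')=\sum_v\ell_v\Big(\sum_ia_iF_i(v)+\sum_ja'_jG_j(v)-2\sum_{ij}a_ia'_j\min\big(F_i(v),G_j(v)\big)\Big).\tag{2}$$

**Summary of the algorithm:** We start a sweep at every leaf and merge sweeps where they meet. The *key vertices* of a measure are its atoms and their lowest common ancestors. Its subtree mass needs updating only there. A *token* is a measure together with one of its key vertices, and its value is the corresponding subtree mass. There are at most $2N$ tokens. We store sets of tokens with the folklore technique of mergeable segment trees.

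> **Algorithm 1: Tree sweep**
>
> Compute all tokens and sort them by value. For each non-root vertex $v$, from the leaves upward:
>
> 1. Merge the token sets of the children of $v$.
> 2. For each measure that has $v$ as a key vertex, delete its tokens from this set and insert its token at $v$.
> 3. Add the term of $v$ in (2) to the total.

**Time Complexity:** Each token is inserted and deleted at most once, in $O(\log N)$ time. The appendix shows that all merges together take $O(N\log N)$ time and that step 3 takes constant time.

## 6 Conclusion

Among the costs $d^p$ on geodesic spaces, the saving behind AE extends to real exponents $p\ge1$ on the line and to $p=1$ on trees. Under the OV hypothesis it extends no further, even where a single transport problem is easy. This favors tree-valued features over circular ones when many measures must be compared. It also favors obtaining robustness by transforming the entries, as Sato et al. do with ranks, over truncating the loss. We have not classified disconnected ground spaces, and we do not know whether Theorem 3 holds for every $D$ with inverse-polynomial accuracy.

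## A Proofs

**Proof of Proposition 5.** Multiply all masses by $3R$. The potentials $f,g$ contribute an affine function of $(u,v)$ to every plan. With $m_k=u_k+v_k$ and $m_*=\min_{k\le D}m_k$, it therefore suffices to show that the least reduced cost is $\gamma(2-m_*)$. Note that row $k$ has mass $m_k-m_{k-1}$ more than column $k$, and that $m_0=m_R=2$.

For $k\le D$, columns $1,\dots,k$ have total mass $2-m_k$ more than rows $1,\dots,k$. This excess must come from later rows, at reduced cost at least $\gamma$ per unit. This proves the lower bound.

For the upper bound, put mass $t_k=m_k-m_*\in[0,2]$ on the entry $(k,k+1)$, modulo $R$. Put the rest of row $k$, whose mass is at least $2$, on $(k,k)$. The column sums are correct because $t_k-t_{k-1}=m_k-m_{k-1}$. The reduced cost is $\gamma t_R=\gamma(2-m_*)$. ∎

**Proof of Proposition 6.** A ring is also a ring of any smaller width, so it suffices to treat large $D$.

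*Case 1.* Since $M$ is not a tree, some two points are joined both by a geodesic and by a different arc, which is a geodesic or a concatenation of two. Take a component of the first geodesic minus that arc. This gives a unit-speed geodesic $\sigma:[-2b,2b]\to M$ and a rectifiable path $\Gamma$ from $\sigma(2b)$ to $\sigma(-2b)$ that avoids the interior of $\sigma$. Let $h>0$ be small. In particular, let $2h$ be less than the distance from $\Gamma$ to $\sigma[-3b/2,3b/2]$.

Consider the path formed by $\sigma[b,2b]$, $\Gamma$ and $\sigma[-2b,-b]$, in this order. Start at $z_0=\sigma(b)$, and let $z_{i+1}$ be the last point of the path within distance $h$ of $z_i$. Stop on coming within $h$ of $\sigma(-b)$, and discard the last point if necessary so that the final index $q$ is even. Consecutive points are at distance exactly $h$, and all other pairs are farther apart. Moreover $q=O(1/h)$, and $z_q=\sigma(-b')$ with $b\le b'\le b+2h$.

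Close the cycle by dividing $\sigma[-b',b]$ into $2J$ steps of equal length $h'$, where $J=\lfloor(b+b')/(2h)\rfloor$. Then $h'\ge h$ and $h'/h\to1$. Call the $2J-1$ added points *new*. For $0<i<q$, the point $z_i$ either lies on $\Gamma$ or equals $\sigma(t)$ with $t\ge b+h$ or $t\le-b'-h$. Hence a new point is at distance at least $2h$ from every other point except its two neighbors.

Label the cycle $y_1,x_1,\dots,y_R,x_R$ so that $y_R=z_q$ and $x_R$ is new. Then $R=J+q/2$, the sinks $y_1,\dots,y_{J-1}$ are new, and each source is equidistant from its two neighbors. Fix $\eta\in(0,1)$ with
$$(2-\eta)^p-1>(1+\eta)^p-(1-\eta)^p,$$
and move $x_R$ toward $y_R$ by $\eta h'$. Take $g_l=0$ and $f_k=c(x_k,y_k)$. The required equalities hold with
$$\gamma=\big((1+\eta)^p-(1-\eta)^p\big)(h')^p.$$
Any other entry that involves a new point is at least $(2h-\eta h')^p-(h')^p$, which exceeds $\gamma$ for small $h$. The remaining entries are positive, since there $f_k=h^p$ and the distance exceeds $h$. We obtain width $J-1=\Theta(1/h)$, length $O(1/h)$ and gap $\Theta(h^p)$. Apart from the $2R$ prescribed entries, all inequalities are strict.

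*Case 2.* The tree contains three segments that meet only at a common endpoint $o$. Choose $L>0$ so that each has length at least $(p+1)L$, and identify two of them with a real interval around $o=0$. For large $R$ and $\eta\in[0,pL]$, put $h=L/(R-1)$, $t=2\eta+L$ and
$$x_k=-\eta-(R-k)h,\qquad y_l=\eta+(l-1)h.$$
Thus $y_l-x_k=t+(l-k)h$. Let $\ell$ be the affine function that agrees with $w^p$ at $w=t$ and $w=t+h$, and put $\psi(w)=w^p-\ell(w)$. Choose the potentials so that $f_k+g_l=\ell(y_l-x_k)$. Then $r_{kl}=\psi(t+(l-k)h)$, which vanishes for $l\in\{k,k+1\}$ and is nonnegative by convexity. For $l<k$,
$$r_{kl}\ge\psi(t-h)=\psi(t-h)-2\psi(t)+\psi(t+h)\ge\kappa h^2,$$
where $\kappa>0$ is the minimum of $p(p-1)w^{p-2}$ on $[L/2,(2p+2)L]$.

Now replace both $x_R$ and $y_1$ by the point of the third segment at distance $\eta$ from $o$, keeping the potentials. The only source-to-sink cost that changes is that of $(R,1)$, which becomes zero. Hence $r_{R1}=-\ell(2\eta)$. At $\eta=0$ this equals $\psi(0)\ge\kappa h^2$. At $\eta=pL$ it is negative for small $h$, because $t=(2p+1)L$ and
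$$\ell(2\eta)\ge t^p-pL(t+h)^{p-1}>0.$$
By continuity, some $\eta$ gives $r_{R1}=\kappa h^2$. This is a ring of width $R-1$ and gap $\kappa h^2$.

*Case 3.* We first find $t_1\in\mathbb R$, an affine $\ell$ and $\kappa,b>0$ such that $\psi=\Phi-\ell$ has these properties:

- $\psi(t_1)=0$, and $\psi(t_2)<0$ for some $t_2$;
- $\psi(w)-\kappa(w-t_1)^2$ is nonincreasing on $[t_1-b,t_1]$ and nondecreasing on $[t_1,t_1+b]$.

In the concave case, choose $t_2>0$ and $\theta$ with $\varphi(t_2)/t_2<\theta<\varphi'(0+)$, and take $t_1=0$ and $\ell(w)=\theta w$.

In the smooth case we may assume, after a reflection, that $\Phi''(w_0)<0$ for some $w_0>0$. For $t_2$ slightly larger than $w_0$, the function $H(w)=\Phi(w)+\Phi'(w)(t_2-w)$ satisfies $H(0)\le\Phi(t_2)<H(w_0)$. So some $t_1\in(0,w_0)$ has $H(t_1)>\Phi(t_2)$ and $H'(t_1)>0$. The latter inequality means $\Phi''(t_1)>0$. Take $\ell$ to be the tangent at $t_1$.

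For $0<h\le b$, strict monotonicity gives a unique $t\in[t_1,t_1+h]$ with $\psi(t-h)=\psi(t)$, and $t$ depends continuously on $h$. Put $e_j=\psi(t+jh)-\psi(t)$. Then $e_0=e_{-1}=0$, and
$$e_j\ge\kappa h^2\quad\text{if } j\notin\{0,-1\}\text{ and }|t+jh-t_1|\le b.\tag{3}$$
Let $T=|t_2-t_1|>b$. For large $K$, set $h_0=b/(K+1)$, $h_1=2T/K$ and $\gamma=\kappa h_0^2/2$. Consider the minimum of $e_j$ over $|j|\le K$, $j\notin\{0,-1\}$. It is at least $2\gamma$ at $h_0$ by (3). It is negative at $h_1$, since some grid point is within $h_1$ of $t_2$. Choose $h\in[h_0,h_1]$ at which it equals $\gamma$, and let $j$ attain it. By (3), $|j|+1>b/h_1=\Omega(K)$.

If $j>0$, take $R=j+1$, $x_k=t+kh$ and $y_l=lh$. If $j<0$, take $R=|j|$, $x_k=t-(k+1)h$ and $y_l=-lh$. With $f_k+g_l=\ell(x_k-y_l)+\psi(t)$, the reduced costs are $e_{k-l}$ and $e_{l-k-1}$ respectively. Either way we obtain a ring of width $R-1=\Theta(K)$ and gap $\Theta(K^{-2})$. Its points lie in a bounded set independent of $K$. ∎

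**Proof of Proposition 7.** Let $\Lambda_U$ be uniform on the measures $\mu_{U_i/W}$, and let $\Lambda'_V$ be uniform on the $\nu_{V_j/W}$. Extend $B$ bilinearly. In the alternating sum below, the self terms cancel, and so do the terms $\alpha,\beta$ of (1):
$$\begin{aligned}
&E(\Lambda_U,\Lambda'_V)-E(\Lambda_U,\Lambda'_0)-E(\Lambda_0,\Lambda'_V)+E(\Lambda_0,\Lambda'_0)\\
&\quad=2B(\Lambda_U-\Lambda_0,\Lambda'_V-\Lambda'_0)\\
&\quad=-\frac{2\gamma}{3RWs^2}\big(\mathrm{MS}(U,V)-\mathrm{MS}(U,0)-\mathrm{MS}(0,V)\big).
\end{aligned}\tag{4}$$
The last two values of $\mathrm{MS}$ take $O(sD)$ time to compute. Since $\mathrm{MS}$ is an integer, an error below $\gamma/(12RWs^2)$ per evaluation suffices.

It remains to realize such ensembles by symmetric matrices. Replace $W$ by a number $2^L-1$ that is at least twice every entry. Append to $U$ the complemented rows $W-U_i$, and then two further columns. These contain $(W,0)$ in the original rows and $(0,0)$ in the complemented rows. Treat $V$ likewise, with $(0,W)$ in the original rows. The resulting matrices satisfy $\mathrm{MS}(\hat U,\hat V)=\mathrm{MS}(U,V)$, because every pair involving a complemented row contributes zero. In each column, the number of rows with a given binary digit equal to one does not depend on the data.

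Use a ring of width $D'=D+2$, and write
$$3R\,\mu_u=\sum_{k\le D'}\big(u_k\delta_{x_k}+(1-u_k)\delta_{x_{k+1}}\big)+\delta_{x_1}+\sum_{k\le R}w_k\delta_{x_k},$$
where the $w_k\ge1$ do not depend on $u$. The MMSet $S_U$ has three kinds of points, with the following weights divided by $3R$:

- a row point of weight $1/(2s)$ for each row of $\hat U$;
- a digit point $(k,t)$ of weight $2^t/W$ for each $k\le D'$ and $0\le t<L$;
- a background point $k$ of weight $w_k$ for each $k\le R$.

The entry between row point $i$ and digit point $(k,t)$ is $x_k$ if digit $t$ of $\hat U_{ik}$ is one, and $x_{k+1}$ otherwise. The entry between a row point and background point $k$ is $x_k$. All other entries are $x_1$.

The local distribution at row point $i$ is $\mu_{\hat U_i/W}$. Those at all other points are independent of $U$. Therefore
$$\mathcal A(S_U)-\mathcal A(S_0)=\frac1{3R}(\Lambda_{\hat U}-\Lambda_{\hat 0}).$$
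The same construction applies to $V$, using the terms $v_k\delta_{y_{k+1}}+(1-v_k)\delta_{y_k}$. Thus (4) holds for AE, with $2s$ in place of $s$ and an extra factor $(3R)^{-2}$. ∎

**Proof of Theorems 1(c) and 2.** Proposition 6 covers every case directly except trees with $p<1$. For these, rescale the ring for $\Phi(t)=|t|^p$ into a segment of $M$. By Proposition 7, it remains to reduce the two problems to $\mathrm{MS}$. These reductions are standard; compare Indyk and Silwal (2022) for the first.

For OV vectors $\xi_i,\zeta_j$, use the rows $U_i=(\mathbf 1-\xi_i,1)$ and $V_j=(\mathbf 1-\zeta_j,0)$. The minimum is $1$ for orthogonal pairs and $0$ otherwise. As $W=1$, all measures are empirical measures of $3R$ points, with repetitions.

For negative triangles, let $w_{ij}\in[-Z,Z]$ be the edge weights. Loops and missing edges receive a weight too large to occur in a negative triangle. Use $m$ columns with $U_{ik}=w_{ik}$ and $V_{jk}=w_{kj}$. Add $m$ columns indexed by $i'$, with $U_{ii'}=3Z\cdot\mathbf 1[i\ne i']$ and $V_{ji'}=-w_{i'j}$. The minimum for $(i,j)$ is
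$$\min\big(-w_{ij},\ \min_k(w_{ik}+w_{kj})\big).$$
Hence $\mathrm{MS}(U,V)<-\sum_{ij}w_{ij}$ exactly when there is a negative triangle. Adding $Z$ to all entries makes them nonnegative and shifts $\mathrm{MS}$ by a known amount. ∎

**Proof of Theorem 1(a).** The key vertices of a measure are its atoms and the lowest common ancestors of atoms that are consecutive in depth-first order. All tokens, their values and their nearest key ancestors can thus be found in $O(N\log N)$ time.

If $v$ is not a key vertex of a measure, then that measure has no atom at $v$ and has mass in at most one child subtree. By induction, after step 2 the set at $v$ has exactly one token for each measure with positive mass in the subtree, and its value is that mass. Measures with zero mass contribute nothing to the three sums in (2).

Place the sorted tokens at the leaves of a complete binary tree of depth $O(\log N)$, and represent a set by the union of its root-to-leaf paths. Each node stores five sums over the tokens below it:

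- the total weights $A,A'$ for the two ensembles;
- the weighted sums of values $S,S'$;
- the sum $Q$ of $a_ia'_j$ times the smaller value, over pairs of tokens from different ensembles.

The first four are additive. If child $0$ holds the smaller values, then
$$Q=Q_0+Q_1+S_0A'_1+S'_0A_1.$$
Step 3 adds $\ell_v(S+S'-2Q)$, read at the root of this structure. An insertion updates one path, and so does a deletion, which sets a weight to zero.

To merge two sets, overlay their structures recursively, stopping whenever one side is empty. Each call that does not stop identifies two nodes and so destroys one. Only insertions create nodes, $O(N\log N)$ in total. This bounds the total cost of all merges. ∎

**Proof of Theorem 1(b).** Rescale so that $\Delta=1$. With quantile functions $q_i,q'_j$,
$$B(\Lambda,\Lambda')=\int_0^1\sum_{ij}a_ia'_j\,|q_i(t)-q'_j(t)|^p\,dt.$$
Following Sato et al. (2020), sweep through the at most $N$ jumps. A jump of $q_i$ requires the value of $\sum_ja'_j|x-q'_j(t)|^p$ at its old and new position $x$, and symmetrically for $q'_j$. Maintain the weighted power sums of the current quantiles in Fenwick trees over the sorted atom locations. For integer $p$, the binomial theorem on each side of $x$ answers a query in $O(\log N)$ time.

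For other $p$ we use local expansions, as in multipole methods (Greengard and Rokhlin, 1987). Replace $w^p$ by zero on $[0,\varepsilon/4]$. On each of the $k=O(\log(2/\varepsilon))$ remaining dyadic ranges, replace it by its Taylor polynomial of degree $O(k)$ about the midpoint. The expansion ratio is at most $1/3$, so the error can be made at most $\varepsilon/4$. A query then takes $O(k^2(\log N+k))$ time. The error is at most $\varepsilon/4$ in $B$, and hence at most $\varepsilon$ in $E$. ∎

**Proof of Theorem 3.** By (4), it suffices to obtain an identity of the form (1) on $O(D)$ points for infinitely many $D$. For $\tau>0$, let $d_\tau(x,y)$ be the infimum of the lengths of chains from $x$ to $y$ with steps at most $\tau$. By connectedness this is a finite metric. It satisfies $d_\tau\ge d$, with equality whenever $d\le\tau$.

*Suppose that $d_\tau=d$ for all $\tau$.* Then $M$ has approximate midpoints. Its ultrapower is complete and has exact midpoints, so it is geodesic (Bridson and Haefliger, 1999, Chapters I.1 and I.5). It contains $M$ and is therefore not a tree. Case 1 of Proposition 6 gives rings in the ultrapower, with strict inequalities.

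The distances within a finite subset of the ultrapower can be approximated arbitrarily well in $M$. The $2R-1$ vanishing entries form a path, so they can be kept at zero by adjusting the potentials continuously. The strict inequalities survive, and we obtain rings in $M$ with slightly different gaps.

*Suppose instead that $d_\tau(x,y)>d(x,y)$ for some $\tau,x,y$.* Choose $\theta\in(0,1)$ so that $F=(1-\theta)d_\tau(\cdot,y)$ satisfies $F(x)>d(x,y)$. Take $\varepsilon>0$ with $2\varepsilon<F(x)-d(x,y)$ and $2\varepsilon/\theta\le\tau$. Choose a chain of distinct points $y=z_0,\dots,z_q=x$ with steps at most $\varepsilon$.

We build a function $G$ on the chain that is $1$-Lipschitz for $d_\tau$ and satisfies $|G-F|\le\varepsilon$. Set $G(z_0)=0$. The extreme Lipschitz values available at $z_i$ are
$$G^+=\min_{j<i}\big(G(z_j)+d_\tau(z_j,z_i)\big),\qquad G^-=\max_{j<i}\big(G(z_j)-d_\tau(z_j,z_i)\big).$$
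They satisfy $0\le G^+-G^-\le2\varepsilon$, $G^+\ge F(z_i)-\varepsilon$ and $G^-\le F(z_i)+\varepsilon$. So one of them is within $\varepsilon$ of $F(z_i)$, and we take it as $G(z_i)$.

Each $z_i$ with $i\ge1$ now forms a *tight* pair with an earlier point, meaning $|G(z)-G(z')|=d_\tau(z,z')$. A tight pair satisfies $d_\tau\le(1-\theta)d_\tau+2\varepsilon$, so $d=d_\tau\le2\varepsilon/\theta$ on it. Take a path of tight pairs from $x$ to $y$. Write its pairs as $(x_k,y_k)$, oriented so that $G(x_k)-G(y_k)=d(x_k,y_k)$. Call a set of these pairs *optimal* if it is an optimal matching for $d$.

The whole set is not optimal. Otherwise Kantorovich–Rubinstein duality would give a function that is $1$-Lipschitz for $d$ and has the same increments as $G$ along the path. This is impossible, since
$$G(x)-G(y)\ge F(x)-2\varepsilon>d(x,y).$$
On the other hand, any set of at most $\tau\theta/(2\varepsilon)$ pairs is optimal. Its cost is at most $\tau$, so a cheaper matching would use only pairs on which $d=d_\tau$, and $G$ certifies optimality for $d_\tau$.

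Take an inclusion-minimal non-optimal set, indexed by $1,\dots,D$. Then $D>\tau\theta/(2\varepsilon)$, which is as large as we wish. Let $\gamma>0$ be the largest saving achieved by a permutation. By minimality, this permutation is a single $D$-cycle. For all masses $m_k\ge0$,
$$\mathrm{OT}_d\Big(\sum_km_k\delta_{x_k},\sum_km_k\delta_{y_k}\Big)=\sum_km_k\,d(x_k,y_k)-\gamma\min_km_k.$$
Indeed, a plan is a circulation on the indices and decomposes into simple cycles. Cycles that miss an index save nothing. The others save at most $\gamma$ per unit and carry at most $\min_km_k$ in total. The best $D$-cycle attains this bound.

Finally, put
$$\mu_u=\frac1{2D}\sum_k\big((1+u_k)\delta_{x_k}+(1-u_k)\delta_{y_k}\big),\qquad \nu_v=\frac1{2D}\sum_k\big((1-v_k)\delta_{x_k}+(1+v_k)\delta_{y_k}\big).$$
For a metric cost, $\mathrm{OT}_d$ depends only on the difference of the measures. Here that difference is $\frac1{2D}\sum_k(u_k+v_k)(\delta_{x_k}-\delta_{y_k})$, so (1) holds with the constant $\gamma/(2D)$. ∎

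**Proof of Corollary 4.** Nonnegativity of $E$ means that $\mathrm{OT}_c$ is conditionally negative definite. In cases (a) and (b) it is an $L^1$ distance or a squared $L^2$ distance, so this holds.

Conversely, let $p=1$ and let $Z\subset M$ be finite. By scaling, the transport norm on signed measures of total mass zero on $Z$ is conditionally negative definite. Any such normed space embeds linearly and isometrically in $L^1$ (Bretagnolle et al., 1966). Godard (2010) proved that the transport norm embeds in this way exactly when $Z$ is isometric to a subset of a tree. Thus $M$ satisfies the four-point condition, and a geodesic space with this property is a tree.

Let $p=2$. Restricting to Dirac measures shows that $d^2$ is conditionally negative definite, so $M$ embeds isometrically in a Hilbert space (Schoenberg, 1938). The image is convex because $M$ is geodesic. If it is not an interval, it contains a square. The uniform measures on the two pairs of opposite corners have two distinct midpoints for $\mathrm{OT}_c^{1/2}$. But $\mathrm{OT}_c^{1/2}$ also embeds in a Hilbert space by the same theorem, and there midpoints are unique. Hence $M$ is an interval. ∎
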